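# Redundant transitivity constraints in the linear ordering problem: a proof by sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sukegawa and Mizuno proved that, in the standard 0-1 formulation of the linear ordering problem, the optimal solutions do not change when we drop every transitivity constraint whose three arcs are each strictly lighter than their reverses. This note gives a shorter proof: take an optimal tournament of the relaxed problem and sort its vertices by out-degree. The same comparison with a linear ordering also yields their second theorem, which drops more constraints when the graph of winning or tied arcs has no directed cycle of length greater than four.

**Keywords:** Linear ordering problem; Integer linear programming; Transitivity constraints; Tournament scores

## 1 Introduction

Let $V$ be a set of $n$ vertices, and let $A$ consist of all ordered pairs of distinct vertices. A *tournament* is a set $T\subseteq A$ containing exactly one of $(u,v)$ and $(v,u)$ for any distinct $u,v\in V$. Each linear ordering of $V$ defines a tournament, formed by the arcs that go from an earlier vertex to a later one. Given weights $w:A\to\mathbb{R}$, the *linear ordering problem* asks for the heaviest tournament of this kind.

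The problem is NP-hard; see the survey [2]. Exact methods such as that of [3] start from the formulation

$$
\begin{aligned}
(P):\quad \text{maximize}\quad & \sum_{(u,v)\in A} w_{uv}x_{uv}\\
\text{subject to}\quad & x_{uv}+x_{vu}=1 && ((u,v)\in A),\\
& x_{uv}+x_{vz}+x_{zu}\le 2 && (u,v,z\in V\text{ distinct}),\\
& x_{uv}\in\{0,1\} && ((u,v)\in A).
\end{aligned}
$$

We identify a 0-1 vector satisfying the equations with the tournament $T=\{(u,v):x_{uv}=1\}$. Each inequality, called a *transitivity constraint*, forbids one directed triangle in $T$.

Sukegawa and Mizuno [10] identified classes of these constraints that can be dropped without changing the optimal solutions. Analogous results for clique partitioning appear in [4, 7, 9]. The proof in [10], which is the only earlier one we know of, has two stages. The first is a reachability lemma, proved by reversing arcs across a cut and checking that the new tournament is still feasible. It turns any directed cycle of an optimal tournament into one made of winning or tied arcs. The second stage propagates the remaining constraints along this cycle until a contradiction appears.

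Our proof of their unconditional theorem needs neither stage. We compare the optimal tournament directly with a linear ordering, which is automatically feasible, and we obtain that ordering by sorting out-degrees. The fact about out-degrees that we use is classical. It is the counting step in Landau's theorem on vertices of maximum score [5], and in later terminology it says that a vertex has a larger score than any vertex it *covers* [6, 8]. Our contribution is the observation that this count, followed by one comparison of weights, proves the theorem. All arguments are given in full.

## 2 Redundant transitivity constraints

As in [10], let
$$A^+=\{(u,v)\in A: w_{uv}\ge w_{vu}\}$$
be the set of winning or tied arcs. For $q\in\{0,1,2,3\}$, let $(RP^{[q]})$ be obtained from $(P)$ by deleting the constraints of those directed triangles that have at most $q$ arcs in $A^+$. Thus a tournament is feasible for $(RP^{[q]})$ exactly when each of its directed triangles has at most $q$ arcs in $A^+$.

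The main result of [10] holds for arbitrary real weights, with ties allowed.

**Theorem 1** ([10]). *Every optimal solution of $(RP^{[0]})$ is an optimal solution of $(P)$.*

Their second result concerns the larger values of $q$.

**Theorem 2** ([10]). *Let $q\in\{1,2,3\}$, and suppose that $(V,A^+)$ has no directed cycle of length greater than $5-q$. Then every optimal solution of $(RP^{[q]})$ is an optimal solution of $(P)$.*

This statement includes the three cases of [10, Theorem 2]: longest cycle of length 4 with $q=1$, longest cycle of length 3 with $q=2$, and no cycle with $q=3$. In both theorems the two optimal values are equal, so the two sets of optimal solutions coincide.

Sorting by a different key gives a by-product, which is not needed for the theorems.

**Remark 1.** *Let $V=\{1,\dots,n\}$. The conclusion of Theorem 1 still holds if we keep only the transitivity constraints $x_{uv}+x_{vz}+x_{zu}\le2$ with $(u,v)\in A^+$ and $z<\min\{u,v\}$. When $w_{uv}\ne w_{vu}$ for all $(u,v)\in A$, this keeps exactly one of the two constraints on each triple of vertices.*

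Selecting a constraint by the sign of a single pair, determined by the vertex numbering, is an idea used for clique partitioning by Koshimura et al. [4].

## 3 Proofs

We begin with the comparison of weights, a form of the familiar passage from an acyclic arc set to a linear ordering.

**Lemma 1.** *Let $T$ be optimal for a problem obtained from $(P)$ by dropping some transitivity constraints. If all arcs of $T\cap A^+$ point forward in some linear ordering of $V$, then $T$ is optimal for $(P)$.*

*Proof.* The tournament $L$ of that ordering satisfies all constraints of $(P)$. It arises from $T$ by reversing only arcs outside $A^+$, and each such reversal strictly increases the weight. Since $T$ is optimal, no arc is reversed. So $T=L$ is feasible for $(P)$, and being optimal for a relaxation, it is optimal for $(P)$. □

### Proof of Theorem 1

Let $T$ be optimal for $(RP^{[0]})$, and say that $u$ *beats* $v$ if $(u,v)\in T$. An arc $(u,v)\in T\cap A^+$ lies in no directed triangle of $T$, so $u$ beats every vertex that $v$ beats. As $u$ also beats $v$, its out-degree in $T$ is strictly larger than that of $v$. Hence all arcs of $T\cap A^+$ point forward when $V$ is sorted by nonincreasing out-degree, and Lemma 1 applies. □

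### Proof of Theorem 2

Let $T$ be optimal for $(RP^{[q]})$. A directed cycle in $T\cap A^+$ would have length $k$ with $3\le k\le 5-q$. If $k=3$, then $q\le2$, and the cycle is a directed triangle with three arcs in $A^+$. If $k=4$, then $q=1$, and, as observed in [10], a diagonal closes a directed triangle with two arcs of the cycle, whichever way $T$ orients it. Both cases contradict the feasibility of $T$. So $T\cap A^+$ is acyclic, and Lemma 1 applies to a topological ordering of it. □

### Proof of Remark 1

Let $x$ be optimal for the reduced problem, with tournament $T$. Put $x_{vv}=1/2$, and assign to each vertex $v$ the row $(x_{v1},\dots,x_{vn})$. Let $(u,v)\in T\cap A^+$. For $z<\min\{u,v\}$, the retained constraint gives $x_{uz}\ge x_{vz}$. For $z=\min\{u,v\}$, we have $x_{uz}-x_{vz}=1/2$. Thus the row of $u$ is lexicographically larger than that of $v$, and Lemma 1 applies after sorting the rows in nonincreasing lexicographic order. (This amounts to quicksort on the tournament, as in [1], with the smallest available vertex as pivot.)

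Finally, the two directed triangles on a triple $z<u<v$ contain $(u,v)$ and $(v,u)$, respectively. In the absence of ties, exactly one of these arcs is in $A^+$. □

## 4 Conclusion

Both theorems of Sukegawa and Mizuno follow once the winning or tied arcs of an optimal tournament are placed in a linear ordering. For $(RP^{[0]})$, the out-degrees supply that ordering. The argument does not need optimality until the last step, so it also shows that sorting any feasible tournament of $(RP^{[0]})$ by out-degree gives, in $O(n^2)$ time, a linear ordering of at least the same weight.

Our results concern the 0-1 problems only. It would be interesting to know how the smaller formulation in Remark 1 performs in a solver.
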